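\documentclass[journal,onecolumn,letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\opt}{opt}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{\mathsf T}
\newcommand{\cH}{\mathcal H}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Diffusion Sensitivity Geometry at Every Dataset Size:\\ Exact Reductions and the Optimal Number of Records}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gaussian noise for a differentially private ideal diffusion denoiser is calibrated to the convex hull of its shifts between adjacent datasets. Do and Alabi showed that two-record datasets generate this hull, provided that adjacency means adding or removing one record and that arbitrarily small datasets are admitted. The resulting noise does not decrease as the dataset grows. We remove both restrictions. First, we give an exact reduction for add/remove, replacement, and group adjacency under any lower bound on the dataset size. In particular, three records determine the replacement sensitivity. Second, we determine the hull in closed form up to a factor of $8$, and show that this factor is best possible. Third, we prove that adjacent datasets whose shared part has only $r$ distinct records capture the hull up to relative error $4^{-r+O(\log r)}$, uniformly in the dataset size, dimension, query, and noise scale. We prove a matching lower bound. Finally, for a domain of $m$ points and a fixed accuracy $\gamma$, we obtain a semidefinite program whose number of constraints is polynomial in $m$ and independent of the dataset size. The degree $(\frac12+o(1))\log_2(1/\gamma)$ is optimal for lists of sensitivity vectors, and computing the sensitivity to arbitrary precision is NP-hard.
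\end{abstract}

\section{Introduction}

A diffusion model~\cite{ho} generates data by repeated calls to a denoiser, and a denoiser that fits its training set closely can disclose that set~\cite{carlini}. Differential privacy (DP)~\cite{dmns} limits this disclosure by adding noise matched to the influence of one record. For the \emph{ideal denoiser}, a softmax-weighted mean of the records, Do and Alabi~\cite{da} reduce the design of Gaussian noise to one convex body, the hull of all shifts between adjacent datasets. Their main theorem says that this hull is generated by comparing a dataset of two records with a dataset of one.

That theorem treats add/remove adjacency with no lower bound on the dataset size. A curator who holds a million records is therefore given the noise needed for two. Replacement adjacency, where the size is public, is handled in~\cite{da} by a triangle inequality, which again ignores the size. The obvious repair, which replaces the one shared record by $n$ copies of it, underestimates the sensitivity by an unbounded factor (Section~\ref{sec:closed}).

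We ask which datasets generate the hull when adjacent datasets share at least $n$ records, and how many distinct records they must contain. Our results are as follows.

\begin{itemize}
\item \emph{Exact reduction} (Section~\ref{sec:exact}). For add/remove, replacement, and group adjacency, the hull is generated by pairs that share exactly $n$ records and whose unshared parts each repeat a single record (Theorem~\ref{thm:exact}). The case $n=1$ contains the two-record theorem of~\cite{da} and gives an exact three-record formula for replacement (Corollary~\ref{cor:three}).

\item \emph{Closed form} (Section~\ref{sec:closed}). The hull lies between $\lambda/8$ and $\lambda$ times the difference body of the domain, for an explicit $\lambda$ that eventually decays as $1/n$. Neither constant can be improved (Theorem~\ref{thm:closed}).

\item \emph{Optimal number of records} (Sections~\ref{sec:sparse} and~\ref{sec:lower}). Let $\Gamma_r(n)$ be the worst relative error caused by allowing only $r$ distinct records in the shared part. Our main result (Theorems~\ref{thm:sparse} and~\ref{thm:lower}) is that, for both add/remove and replacement adjacency,
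\begin{equation}\label{eq:main}
 \frac{4^{-r}}{81r^4}\ \le\ \Gamma_r(n)\ \le\ 12r^3\,4^{-r}\qquad(n>r\ge36).
\end{equation}
The upper bound holds for all $r\ge2$, all $n$, and groups of any size.

\item \emph{Optimal noise and its cost} (Sections~\ref{sec:sparse}--\ref{sec:noise}). To any fixed accuracy, the best covariance solves a semidefinite program (SDP) whose size does not depend on $n$ (Corollaries~\ref{cor:list} and~\ref{cor:noise}). We match the number of constraints by an unconditional lower bound, and the time needed to evaluate the sensitivity by a lower bound under the Exponential Time Hypothesis (Theorems~\ref{thm:lower} and~\ref{thm:hard}).
\end{itemize}

\subsection{Related Work}

\emph{Private denoisers.} The closest work is~\cite{da}. We take from it the model, the use of convex hulls, the privacy accounting, and the covariance program with its dual. Its proof expresses a shift as a combination of simpler shifts, and Lemma~\ref{lem:var} develops that idea. Cheng, Kim, and Park~\cite{ckp} obtain sensitivity of order $1/n$ for a modified denoiser, in which the summands are clipped and the normalizer is replaced by a public constant. We keep the data-dependent normalizer. Gao, Hung, Wu, and Yu~\cite{ghwy} find nearly minimax rates for privately estimating a smooth population score, which is a different target.

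\emph{Gaussian mechanisms and sensitivity.} Nikolov and Tang~\cite{nt} study the optimal Gaussian covariance for an unweighted mean. Theorem~\ref{thm:closed} shows that a rescaling of that covariance is within a universal factor of optimal for the denoiser. The upper inclusion in that theorem is the elementary bound for a weighted mean, and our contribution is the sharp converse. Xiao and Tao~\cite{xt} proved that computing the sensitivity of a set of counting queries is NP-hard.

\emph{Sparse integer solutions.} Shrinking the support of an integer vector by a pigeonhole exchange is due to Eisenbrand and Shmonin~\cite{es}; see also~\cite{adeow}. Kuhlmann, Oertel, and Weismantel~\cite{kow} give an approximate version that keeps one distinguished generator, with error of order $2^{-r}$ for a single equation. Lemma~\ref{lem:exchange} adapts these arguments. Our exchange preserves the number of records and shrinks the support in both directions. Together with Lemma~\ref{lem:var}, this makes the error quadratic and independent of the dimension. The lower bounds use the standard binary encoding of subset sum, and Theorem~\ref{thm:hard} uses the split-and-list technique~\cite{williams}.

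\section{The Ideal Denoiser}

\subsection{Weighted means}

Let $K\subset\R^d$ be a nonempty compact public domain. A bounded domain may be replaced by its closure without changing any closed hull below. When $K$ is finite we write $m=|K|$. Datasets are finite multisets in $K$. We write $+$ for multiset union and $x^j$ for $j$ copies of $x$.

Fix a query $g\in\R^d$ and a scale $\sigma>0$. For a nonempty dataset $D$, set
\[
 w(x)=e^{-\|g-x\|^2/(2\sigma^2)},\qquad w(D)=\sum_{x\in D}w(x),\qquad m_g(D)=\frac1{w(D)}\sum_{x\in D}w(x)x .
\]
The ideal denoiser is $m_g$. For $f:K\to\R$, let $\bar f(D)$ be the mean of $f$ under the same weights. Thus $\bar f(D)=\ip\theta{m_g(D)}$ when $f=\ip\theta\cdot$.

Our upper bounds use only that $w$ is positive and continuous. In examples we prescribe weights freely, which the next lemma permits.

\begin{lemma}[Prescribed weights]\label{lem:real}
Let $(v_i,\omega_i)\in\R^{d-1}\times(0,\infty)$, $1\le i\le m$, be distinct pairs, and let $\sigma>0$. There are distinct points $x_i=(v_i,\tau_i)\in\R^d$ and a query $g$ such that $w(x_i)$ is proportional to $\omega_i$. The $\tau_i$ can be taken arbitrarily small.
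\end{lemma}
\begin{proof}
For large $\Lambda$, take $g=(0,-\Lambda)$ and $\tau_i=(\Lambda^2-\|v_i\|^2-2\sigma^2\log\omega_i)^{1/2}-\Lambda$. Then $w(x_i)=e^{-\Lambda^2/(2\sigma^2)}\omega_i$ and $|\tau_i|\le\bigl|\|v_i\|^2+2\sigma^2\log\omega_i\bigr|/\Lambda$.
\end{proof}

\subsection{Adjacency and the sensitivity hull}

Fix integers $n\ge1$, $k\ge1$, and $0\le l\le k$. Call $U+A$ and $U+B$ adjacent if $|U|\ge n$, $|A|\le k$, and $|B|\le l$. The shared part $U$ is the \emph{core}, and the \emph{shift} is
\[
 s(U;A,B)=m_g(U+A)-m_g(U+B).
\]
Let $\cH_n$ be the closed convex hull of all shifts and their negatives, and let $h(\theta)=\max_{s\in\cH_n}\ip\theta s$. Add/remove adjacency is $(k,l)=(1,0)$ and replacement is $(1,1)$. The group versions are $(k,0)$ and $(k,k)$.

Write $W=w(U)$, $p=w(A)$, $q=w(B)$, and $\mu=\bar f(U)$. Then
\begin{equation}\label{eq:terms}
 \bar f(U+A)-\bar f(U+B)=\frac p{W+p}\bigl(\bar f(A)-\mu\bigr)-\frac q{W+q}\bigl(\bar f(B)-\mu\bigr),
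\end{equation}
where the term of an empty multiset is zero. If $f$ takes values in $[0,R]$, then $\bar f(A)-\mu\le R-\mu$ and $\mu-\bar f(B)\le\mu$. Applying this to $f$ and to $R-f$ gives
\begin{equation}\label{eq:basic}
 |\bar f(U+A)-\bar f(U+B)|\le\frac{\max(p,q)}{W+\max(p,q)}\,R .
\end{equation}

\subsection{The mechanism}

We release $m_g(D)+Z$, where $Z\sim\mathcal N(0,\Sigma)$ and $\Sigma$ does not depend on the data. For $\Sigma\succ0$, put
\[
 \rho_n(\Sigma)=\max_{s\in\cH_n}s^\T\Sigma^{-1}s .
\]
By~\cite[Theorem~2]{da}, the smallest R\'enyi DP parameter of order $\alpha$ is $\alpha\rho_n/2$, the smallest zCDP parameter is $\rho_n/2$, and the smallest Gaussian DP parameter is $\sqrt{\rho_n}$. An $(\varepsilon,\delta)$ budget with $0<\delta<1$ is likewise equivalent to an upper bound on $\rho_n$~\cite{bw},~\cite[Section~IV]{da}. Describing $\cH_n$ therefore settles all of these guarantees at once.

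\section{Global Sensitivity at Every Dataset Size}\label{sec:exact}

\subsection{An exact reduction}

\begin{theorem}[Smallest-core reduction]\label{thm:exact}
For all $n,k,l$,
\[
 \cH_n=\conv\{\pm s(U;a^k,b^l):|U|=n,\ a,b\in K\}.
\]
\end{theorem}
\begin{proof}
The right side is compact, symmetric, and contained in $\cH_n$. Fix $f=\ip\theta\cdot$ and an adjacent pair. By separation, it suffices to bring the pair to the stated form without decreasing $\bar f(U+A)-\bar f(U+B)$.

\emph{Step 1: the unshared records.} Choose $A'\in\{A,\emptyset\}$ to maximize $\alpha_0=\bar f(U+A')$. The numbers $w(x)(f(x)-\alpha_0)$ sum to zero over $U+A'$. Let $a$ attain the largest of them, which is nonnegative. Replacing $A'$ by $a^k$ does not decrease the sum, so $\bar f(U+a^k)\ge\alpha_0$. The same argument applies to $-f$ and $B$. We may therefore assume that $A=a^k$, $B=b^l$, and
\[
 \alpha:=\bar f(U+A)\ \ge\ \bar f(U)\ \ge\ \bar f(U+B)=:\beta .
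\]

\emph{Step 2: the core.} Suppose $|U|>n$. Put $P=w(U+A)$ and $Q=w(U+B)$. Deleting a record $x$ from $U$ changes $\alpha-\beta$ by
\[
 w(x)\left[\frac{\alpha-f(x)}{P-w(x)}+\frac{f(x)-\beta}{Q-w(x)}\right].
\]
If $P\ge Q$, choose $x\in U$ with $f(x)\ge\bar f(U)\ge\beta$. The bracket is then at least $(\alpha-\beta)/(P-w(x))\ge0$. If $P<Q$, choose $x\in U$ with $f(x)\le\bar f(U)\le\alpha$. The bracket is then at least $(\alpha-\beta)/(Q-w(x))\ge0$. Alternate the two steps until $|U|=n$.
\end{proof}

For $l=k$, both datasets in every generator have size $n+k$. Hence $\cH_{N-k}$ is exactly the hull for replacing up to $k$ records at a fixed public size $N>k$.

\begin{corollary}[Three-record reduction]\label{cor:three}
Let $t_j(x,y)=\frac{jw(x)}{jw(x)+w(y)}(x-y)$. Then
\[
 \cH_1=\conv\{\pm(t_k(a,y)-t_l(b,y)):a,b,y\in K\}.
\]
In particular, $m\binom m2$ vectors determine the exact replacement sensitivity over all datasets with at least two records.
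\end{corollary}
\begin{proof}
Take $U=\{y\}$ in Theorem~\ref{thm:exact}. When $k=l$, exchanging $a$ and $b$ changes only the sign.
\end{proof}

For $(k,l)=(1,0)$, this is~\cite[Theorem~1]{da}.

\subsection{A closed form with sharp constants}\label{sec:closed}

Define
\[
 \kappa=\frac{\max_Kw}{\min_Kw},\qquad \lambda=\frac{k\kappa}{n+k\kappa},\qquad \Delta K=\conv\{x-y:x,y\in K\}.
\]
The support function of $\Delta K$ at $\theta$ is the length $R$ of the smallest interval containing $\ip\theta K$.

\begin{theorem}[Shape of the hull]\label{thm:closed}
For every domain, query, and scale, and for all $n,k,l$,
\[
 \frac\lambda8\,\Delta K\ \subseteq\ \cH_n\ \subseteq\ \lambda\,\Delta K .
\]
For each fixed $(k,l)$, neither $1/8$ nor $1$ can be replaced by a better universal constant, even when $d=2$.
\end{theorem}
\begin{proof}
The upper inclusion follows from~\eqref{eq:basic}. It is an equality when $w$ is constant on $K$, since then $s(y^n;x^k,\emptyset)=\lambda(x-y)$.

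\emph{Lower inclusion.} Rescale the weights so that a lightest point $z$ has weight $1$ and a heaviest point $a$ has weight $\kappa$. Fix $\theta$, and write $h=h(\theta)$ and $f(x)=\ip\theta{x-a}$. Adding $a^k$ to the core $z^n$ shows that $|f(z)|\le h/\lambda$.

Let $y\in K$ have weight $\omega\in[1,\kappa]$. Put $j=\lceil n/(\omega+1)\rceil\le n$ and $U=y^j+z^{n-j}$. Then $W=n+j(\omega-1)\le2n+\kappa$, so $k\kappa/(W+k\kappa)\ge\lambda/2$. Also $\pi=j\omega/W$ lies in $[\frac12,1]$, because $j\omega\ge n-j$. Adding $a^k$ to $U$ shows that $|\pi f(y)+(1-\pi)f(z)|\le2h/\lambda$. Therefore
\[
 |f(y)+f(z)|=\left|\frac{\pi f(y)+(1-\pi)f(z)}\pi+\Bigl(2-\frac1\pi\Bigr)f(z)\right|\le\Bigl(2+\frac1\pi\Bigr)\frac h\lambda\le\frac{4h}\lambda .
\]
All values of $f$ lie within $4h/\lambda$ of $-f(z)$, so $R\le8h/\lambda$.

\emph{Sharpness of $1/8$.} Let $L\ge2$ be an integer and let $n=L^3$. By Lemma~\ref{lem:real}, there are points $z,a,y_+,y_-\in\R^2$ with first coordinates $0,0,1,-1$ and relative weights $1,L^2,L,L$. Let $f$ be the first coordinate, so that $R=2$ and $\lambda=k/(L+k)$.

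Consider the two terms of~\eqref{eq:terms} for a generator from Theorem~\ref{thm:exact}. A term whose added record is not $a$ has absolute value at most $2k/L^2$. If the core contains $j$ records from $\{y_+,y_-\}$, then $|\mu|\le jL/W$ and $W^2\ge(n+j(L-1))^2\ge4nj(L-1)$. A term whose added record is $a$ thus has absolute value at most
\[
 \frac{kL^2|\mu|}W\le\frac k{4(L-1)} .
\]
If both added records are $a$, the two contributions have opposite signs. Hence $h(e_1)\le k/(4(L-1))+4k/L^2$, and this bound divided by $\lambda R$ tends to $1/8$ as $L\to\infty$.
\end{proof}

The same example shows that a core cannot be taken to repeat one record. For such a core, either $\mu=0$ or $W=L^4$. Its shifts therefore have first coordinate at most $4k/L^2$ in absolute value, whereas $h(e_1)\ge k/(4(L+k))$.

\section{From Two Records to $r$ Records}\label{sec:sparse}

Let $\cH_n^{(r)}\subseteq\cH_n$ be the convex hull of those generators in Theorem~\ref{thm:exact} whose core has at most $r$ distinct records. For fixed $(k,l)$, let $\Gamma_r(n)$ be the least $\gamma\in[0,1]$ such that $(1-\gamma)\cH_n\subseteq\cH_n^{(r)}$ for all $d,K,g,\sigma$. Clearly $\Gamma_r(n)=0$ when $n\le r$. In this section we identify a core with its vector of multiplicities.

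\subsection{A variance identity and an exchange}

The shift is a nonlinear function of the core. The next lemma shows that its failure to commute with averaging is measured by one scalar, whatever the dimension.

\begin{lemma}[Variance identity]\label{lem:var}
Fix $A,B$, and write $s(U)=s(U;A,B)$ and $Q(U)=w(U+A)\,w(U+B)$. Let $U'$ be a random nonempty core with finitely many possible values and $\E U'=U$. Then
\[
 s(U)=\left(1+\frac{\Var w(U')}{Q(U)}\right)\frac{\E[Q(U')s(U')]}{\E[Q(U')]} .
\]
In particular, if $s(U')$ always lies in a convex set $C$ containing $0$, then $s(U)\in\bigl(1+\Var w(U')/w(U)^2\bigr)C$.
\end{lemma}
\begin{proof}
Write $S_D=\sum_{x\in D}w(x)x$. Then
\[
 Q(U)s(U)=(S_U+S_A)(W+q)-(S_U+S_B)(W+p)=(q-p)S_U+W(S_A-S_B)+qS_A-pS_B .
\]
This is affine in $U$, so $\E[Q(U')s(U')]=Q(U)s(U)$. Since $Q$ is a monic quadratic in $W$, we also have $\E Q(U')=Q(U)+\Var w(U')$. These two equations give the identity. The last claim follows because the quotient of expectations is a convex combination of values of $s(U')$, and $Q(U)\ge W^2$.
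\end{proof}

\begin{lemma}[Two-sided exchange]\label{lem:exchange}
Suppose $U$ has exactly $t+1\ge3$ distinct records. There is an integer vector $\nu$ such that $U+\nu$ and $U-\nu$ are both cores of size $|U|$ with at most $t$ distinct records, and
\[
 |w(U\pm\nu)-w(U)|\le2t^{3/2}2^{-t}\,w(U).
\]
\end{lemma}
\begin{proof}
Let the distinct records have weights $w_0,\dots,w_t$ and multiplicities $n_0,\dots,n_t$, with $n_0$ the largest. Put $j=\lfloor t/2\rfloor$. For $I\subseteq\{1,\dots,t\}$ of size $j$, define
\[
 n(I)=\sum_{i\in I}n_i\in(0,jn_0],\qquad \psi(I)=\sum_{i\in I}n_iw_i-w_0\,n(I).
\]
Divide $(0,jn_0]$ into $j$ intervals of length $n_0$. One interval contains $n(I)$ for at least $\beta=\binom tj/j$ sets $I$. We have $\beta\ge2$ because $\binom tj\ge t$, and $\beta\ge2^tt^{-3/2}$ because $\binom tj\ge2^t/(2\sqrt t)$.

On these sets, the first term of $\psi$ lies in $[0,W-n_0w_0]$ and the second varies by at most $n_0w_0$. So $\psi$ varies by at most $W$, and two distinct sets $I,J$ satisfy
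\[
 |n(I)-n(J)|\le n_0,\qquad |\psi(I)-\psi(J)|\le\frac W{\beta-1}\le\frac{2W}\beta .
\]
Put $\nu_0=n(J)-n(I)$ and $\nu_i=n_i(\mathbf 1_{i\in I}-\mathbf 1_{i\in J})$ for $i\ge1$. Then $\sum_i\nu_i=0$, $|\nu_i|\le n_i$, and $\sum_i\nu_iw_i=\psi(I)-\psi(J)$. The core $U+\nu$ omits the records in $J\setminus I$, and $U-\nu$ omits those in $I\setminus J$. Both sets are nonempty, since $I\ne J$ and $|I|=|J|$.
\end{proof}

\subsection{The reduction}

\begin{theorem}[$r$-record reduction]\label{thm:sparse}
For every domain, query, and scale, all $n,k,l$, and all $r\ge2$,
\[
 \cH_n^{(r)}\subseteq\cH_n\subseteq\exp(12r^34^{-r})\,\cH_n^{(r)} .
\]
Consequently $\Gamma_r(n)\le12r^34^{-r}$. In addition,
\[
 \cH_n\subseteq\Bigl(1+\frac{(\kappa-1)^2}{4n^2}\Bigr)\cH_n^{(2)} .
\]
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:var} to $U'=U\pm\nu$, with a uniformly random sign and $\nu$ from Lemma~\ref{lem:exchange}. This gives $\cH_n^{(t+1)}\subseteq(1+4t^34^{-t})\cH_n^{(t)}$ for $t\ge2$. By Theorem~\ref{thm:exact}, $\cH_n^{(t)}=\cH_n$ for $t\ge n$. The first claim now follows from
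\[
 \sum_{t\ge r}4t^34^{-t}\le4r^34^{-r}\sum_{i\ge0}(1+i/2)^34^{-i}=4r^34^{-r}\cdot\frac{149}{54}\le12r^34^{-r}.
\]
The bound on $\Gamma_r(n)$ uses $e^{-x}\ge1-x$.

For the last claim, consider all nonnegative real multiplicity vectors on the support of $U$ that have size $n$ and total weight $W$. They form a polytope whose vertices have at most two nonzero entries. Draw a vertex at random with mean $U$. If it is not integral, round one nonzero entry to a neighboring integer without bias, and adjust the other to keep the size $n$. The resulting core $U'$ has mean $U$. Conditionally on the vertex, $w(U')$ has mean $W$ and variance at most $(\max_Kw-\min_Kw)^2/4$. Since $W\ge n\min_Kw$, Lemma~\ref{lem:var} completes the proof.
\end{proof}

\subsection{A finite list whose length does not depend on $n$}

Call a finite set $V\subset\R^d$ \emph{$\gamma$-accurate} if $(1-\gamma)\cH_n\subseteq\conv(\pm V)\subseteq\cH_n$. This is equivalent to
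\[
 (1-\gamma)^2\rho_n(\Sigma)\le\max_{s\in V}s^\T\Sigma^{-1}s\le\rho_n(\Sigma)\qquad\text{for all }\Sigma\succ0 .
\]
One direction follows from convexity. For the other, let $\Sigma^{-1}$ tend to $\theta\theta^\T$.

\begin{corollary}[Finite list]\label{cor:list}
Let $|K|=m$ and $0<\gamma\le\frac12$. Let $r\ge2$ be the least integer with $24r^34^{-r}\le\gamma$, so that $r=\frac12\log_2(1/\gamma)+O(\log\log(4/\gamma))$. There is a $\gamma$-accurate set of at most $(450\,rm/\gamma)^{r+2}$ shifts. Given the weights, it can be computed in $d\,(m\gamma^{-1}\log(2n))^{O(\log(1/\gamma))}$ arithmetic operations.
\end{corollary}
\begin{proof}
Put $\eta=\gamma/112$. Fix $\theta$, and add a constant to $f=\ip\theta\cdot$ so that its extreme values on $K$ are $0$ and $R$. By Theorem~\ref{thm:sparse}, some generator $s$ of $\cH_n^{(r)}$ has $|\ip\theta s|\ge(1-\gamma/2)h(\theta)$. We thin the generators in two steps, neither of which depends on $\theta$.

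First, truncate every core multiplicity except a largest one to its leading $\lceil\log_2(r/\eta)\rceil+1$ binary digits, and add the deficit to the largest. Each multiplicity changes by at most an $\eta$ fraction of itself. Let primes denote the new quantities. Then $|W'-W|\le\eta W$ and $|W'\mu'-W\mu|\le\eta WR$, so
\[
 |\mu'-\mu|\le2\eta R,\qquad \left|\frac p{W'+p}-\frac p{W+p}\right|=\frac p{W'+p}\cdot\frac{|W'-W|}{W+p}\le\lambda\eta .
\]
The same holds for $q$. Hence~\eqref{eq:terms} changes by at most $6\lambda\eta R$. At most $m^{r+2}\,O(r\gamma^{-1}\log(2n))^{r-1}$ candidates remain, and they can be enumerated directly.

Second, write each candidate as $\sum_{i=1}^{r+2}c_iy_i$, where the tuple $(y_i)$ lists the core records followed by $a$ and $b$. Pad with zero multiplicities if necessary. By~\eqref{eq:terms}, $\sum_ic_i=0$ and $|c_i|\le\lambda$. For each tuple, partition $[-\lambda,\lambda]^{r+2}$ into cubes of side at most $\lambda\eta/(r+2)$, and keep one candidate from each occupied cube. This costs at most a further $\lambda\eta R$. It leaves at most $m^{r+2}\lceil2(r+2)/\eta\rceil^{r+2}\le(450\,rm/\gamma)^{r+2}$ shifts.

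By Theorem~\ref{thm:closed}, the two steps together cost at most $7\lambda\eta R\le56\eta\,h(\theta)=\gamma h(\theta)/2$.
\end{proof}

\section{Matching Lower Bounds}\label{sec:lower}

Throughout this section, $k=1$, $l\in\{0,1\}$, and $n>r\ge36$.

\subsection{A domain that encodes subset sum}

We build a domain in which the shift is largest when the core has one particular total weight, and only a core with $r+1$ distinct records can have that weight. Set
\[
 M=r2^r,\qquad u_i=M+2^{i-1}\ \ (1\le i\le r),\qquad T_*=\sum_iu_i=rM+2^r-1,
\]
\[
 E=\frac{T_*}2+2lM,\qquad G=3E-2lM,\qquad c=\frac E{n+l},\qquad F=\frac EG,\qquad \zeta=\frac1{162E^2}.
\]
Then $rM/2\le E\le rM$, $2E\le G\le3E$, and $E/2\le nc\le E$. Hence
\begin{equation}\label{eq:params}
 \frac13\le F\le\frac12,\qquad F-\zeta\ge\frac14,\qquad \frac\zeta F\ge\frac{4^{-r}}{81r^4}.
\end{equation}

The domain consists of three points $a,b,z$ and nonempty finite classes $X_1,\dots,X_r$. Put $u(a)=u(z)=0$, $u(b)=2M$, and $u=u_i$ on $X_i$. Assign weights and reference values by
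\[
 w(a)=4E-nc,\qquad w(x)=c+u(x)\ \ (x\ne a),\qquad f_0(x)=u(x)/w(x)\in[0,1].
\]
The point $a$ is the heaviest, with $w(a)\ge3E$.

By a \emph{pair} we mean the two datasets of a generator in Theorem~\ref{thm:exact}. A pair is \emph{perfect} if its datasets are $U+a$ and $U+b^l$, where $U$ consists of one point $x_i$ from each class and $n-r$ copies of $z$.

\begin{lemma}[Gap]\label{lem:gap}
Let $0\le f\le f_0$ pointwise.
\begin{enumerate}
\item[(i)] For a perfect pair, $\bar f(U+b^l)-\bar f(U+a)$ is nonnegative and nondecreasing in $f$. It equals $F$ at $f=f_0$, and the coefficient of $f(x_i)$ in it is $w(x_i)/(2G)$.
\item[(ii)] For every other pair $D,D'$, we have $|\bar f(D)-\bar f(D')|\le F-\zeta$.
\end{enumerate}
\end{lemma}
\begin{proof}
If neither unshared part is $a$, then~\eqref{eq:basic} bounds the difference by $(c+2M)/(nc)\le1/n+8/r\le1/4$. If both are $a$, the difference is zero.

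So let the datasets be $U+a$ and $U+B$, where $|B|=l$ and $a\notin B$. In $\bar f(U+B)-\bar f(U+a)$, every point other than $a$ has a nonnegative coefficient, because $w(a)\ge w(B)$. Also $f(a)=0$. The difference is therefore nonnegative and nondecreasing in $f$, and we may assume $f=f_0$. Put $T=\sum_{x\in U}u(x)$.

\emph{Case 1: $a\in U$.} Here $W\ge T+w(a)$, so the difference is at most
\[
 \frac{T\,w(a)}{W(W+w(a))}+\frac{2M}W\le\frac{T\,w(a)}{(T+w(a))(T+2w(a))}+\frac{2M}{3E}\le\frac15+\frac4{3r}\le\frac14 .
\]

\emph{Case 2: $a\notin U$.} Put $t=T-T_*$, an integer. Then $w(U+b^l)=G+t$ and $w(U+a)=2G+t$. Moreover,
\begin{equation}\label{eq:peak}
 \bar f_0(U+b^l)-\bar f_0(U+a)=\frac{4E}{2G+t}-\frac E{G+t}=F-\frac{Et^2}{G(G+t)(2G+t)} .
\end{equation}
Taking $t=0$ proves (i). If $t\ne0$, then $(G+t)(2G+t)\le6G^2t^2$, so~\eqref{eq:peak} is at most $F-E/(6G^3)\le F-\zeta$.

If $l=1$ and $B=\{x\}$ with $x\ne b$, then $u(x)\le2M-1$. Hence $\bar f_0(U+x)=1-E/(T+u(x)+E)$ is smaller than $\bar f_0(U+b)$. At $t=0$ it is smaller by at least $E/G^2\ge\zeta$.

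It remains to show that $T=T_*$ forces a perfect core. Suppose $U$ has $n_i$ records from $X_i$ and $n_b$ copies of $b$. Put $J=\sum_in_i+2n_b$, so that $T=JM+\sum_in_i2^{i-1}$. If $J>r$, then $T\ge(r+1)M>T_*$. If $J<r$, then $T\le(r-1)(M+2^{r-1})<rM$. Thus $J=r$ and $\sum_in_i2^{i-1}=2^r-1$. Merging two equal terms shortens a sum of powers of two, so the binary expansion is the only way to write $2^r-1$ with at most $r$ such terms. Therefore every $n_i=1$ and $n_b=0$.
\end{proof}

\subsection{Records and constraints}

\begin{theorem}[Optimality of the reduction]\label{thm:lower}
For add/remove and for replacement adjacency, and all $n>r\ge36$, the following hold.
\begin{enumerate}
\item[(a)] $\Gamma_r(n)\ge4^{-r}/(81r^4)$, as witnessed by $r+3$ points in $\R^2$.
\item[(b)] For every $j\ge1$ there is a domain of $m=jr+3$ points, and a query, for which every $\gamma$-accurate set with $0\le\gamma<4^{-r}/(81r^4)$ has at least $j^r/2$ elements.
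\end{enumerate}
\end{theorem}
\begin{proof}
(a) Take classes of size one and apply Lemma~\ref{lem:real} with $v_x=f_0(x)$. By Theorem~\ref{thm:exact} and Lemma~\ref{lem:gap}, $h(e_1)=F$. A perfect core has $r+1$ distinct records, so the support function of $\cH_n^{(r)}$ at $e_1$ is at most $F-\zeta$. Now use~\eqref{eq:params}.

(b) Take classes of size $j$ and apply Lemma~\ref{lem:real} with $v_x=f_0(x)e_x\in\R^m$, so that each point has its own coordinate. For $\pi=(x_1,\dots,x_r)\in X_1\times\dots\times X_r$, put $\theta_\pi=e_b+\sum_ie_{x_i}$. The perfect pair built on $\pi$ gives $h(\theta_\pi)\ge F$.

For $\pi\ne\pi'$, the direction $(\theta_\pi+\theta_{\pi'})/2$ induces a function $f$ with $0\le f\le f_0$. Moreover, $f\le f_0/2$ on any class $X_i$ where $\pi$ and $\pi'$ differ. By Lemma~\ref{lem:gap}(i), every perfect pair then has difference at most $F-u_i/(4G)\le F-\zeta$. Together with Lemma~\ref{lem:gap}(ii), this gives $h((\theta_\pi+\theta_{\pi'})/2)\le F-\zeta$.

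Let $V$ be $\gamma$-accurate. For each $\pi$, some $s\in\pm V\subseteq\cH_n$ has $\ip{\theta_\pi}s\ge(1-\gamma)F>F-\zeta$. By the previous paragraph, no $s$ can serve two different tuples. Hence $2|V|\ge j^r$.
\end{proof}

Theorems~\ref{thm:sparse} and~\ref{thm:lower}(a) prove~\eqref{eq:main}. For small fixed $\gamma$ and any $n\ge\log_2(1/\gamma)$, Corollary~\ref{cor:list} and Theorem~\ref{thm:lower}(b) show that the worst-case length of a $\gamma$-accurate list grows with $m$ as a power of degree $\frac12\log_2(1/\gamma)\pm O(\log\log(1/\gamma))$. An exact list cannot have bounded degree. For fixed $n\ge37$, taking $r=n-1$ shows that it may need $\Omega(m^{n-1})$ vectors, while Theorem~\ref{thm:exact} supplies one with at most $m^{n+2}$.

\subsection{Running time}

We use the following consequence of the Exponential Time Hypothesis (ETH)~\cite{ipz}: 3-SAT instances with at most $N$ variables and at most $N$ clauses cannot be decided in time $2^{o(N)}$.

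\begin{theorem}[Hardness]\label{thm:hard}
Fix add/remove or replacement adjacency, and let $\sigma=1$. Given a finite rational domain, a rational query, $n$, and a rational $\gamma>0$ in binary, it is NP-hard to compute $\rho_n(I)$ to relative error $\gamma$. Under ETH, no algorithm does so in time $(m\gamma^{-1}\log(2n))^{o(\log(1/\gamma))}$ times a polynomial in the input length.
\end{theorem}
\begin{proof}
The standard reduction from 3-SAT to not-all-equal 3-SAT replaces $\ell_1\vee\ell_2\vee\ell_3$ by $\mathrm{NAE}(\ell_1,\ell_2,y)$ and $\mathrm{NAE}(\neg y,\ell_3,y_0)$. Here $y$ is new for each clause and $y_0$ is one global variable. This reduction has linear size. So consider a not-all-equal instance with $N\ge36^2$ variables and at most $N$ clauses.

View literals as linear functions of an assignment $\chi\in\{\pm1\}^N$. Let the matrix $\mathsf B$ have the rows $\ell_1-\ell_2$, $\ell_2-\ell_3$, and $\ell_3-\ell_1$ for each clause. Then $\|\mathsf B\chi\|^2=8\,\mathrm{sat}(\chi)$, where $\mathrm{sat}$ counts satisfied clauses. Also $\|\mathsf B\chi\|\le4N$ for all $\chi\in\{0,\pm1\}^N$.

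Split the variables into $r$ blocks of size at most $\lceil N/r\rceil$, where $36\le r\le N$, and set $n=r+1$. For each assignment $\chi$ to block $i$, extended by zeros, put into $X_i$ a point $x$ with
\[
 v_x=\Bigl(f_0(x),\ \frac\zeta{4w(x)}\cdot\frac{\mathsf B\chi}{4N}\Bigr),
\]
merging any duplicates. For $x\in\{a,b,z\}$, put $v_x=(f_0(x),0)$.

The second component of every shift has norm at most $\zeta/2$. By Lemma~\ref{lem:gap}(ii), a pair that is not perfect has a shift of norm at most $F-\zeta/2$. A perfect pair specifies a full assignment $\chi$, and every assignment arises in this way. By Lemma~\ref{lem:gap}(i), its shift is $\pm(F,\ \zeta\mathsf B\chi/(32GN))$. The largest squared norm of a shift is therefore
\[
 F^2+\xi\max_\chi\mathrm{sat}(\chi)\le\frac12,\qquad\text{where }\xi=\frac{\zeta^2}{128G^2N^2}=2^{-\Theta(r)}N^{-2}.
\]

Apply Lemma~\ref{lem:real} with an integer $\Lambda$, and round the $\tau_i$ to rationals. Multiplying the weights by factors in $[e^{-\delta},e^\delta]$ moves any weighted mean by at most $(e^{2\delta}-1)\max_x\|x\|$. Hence polynomially many bits for $\Lambda$ and the $\tau_i$ ensure that $\rho_n(I)$ is within $\xi/8$ of the displayed value. An estimate with relative error $\gamma=\xi/8$ then determines $\max_\chi\mathrm{sat}(\chi)$.

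For $r=N$ the reduction takes polynomial time, which proves NP-hardness. For $r=\lceil\sqrt N\rceil$, the instance has size $2^{O(\sqrt N)}$ and $\log(1/\gamma)=\Theta(\sqrt N)$. An algorithm with the stated running time would then decide 3-SAT in time $2^{o(N)}$.
\end{proof}

\section{The Covariance Program}\label{sec:noise}

Fix a budget $\rho>0$ and a loss matrix $\Omega\succ0$. For a bounded set $C\subset\R^d$, define
\[
 \opt(C)=\min\{\tr(\Omega\Sigma):\Sigma\succeq ss^\T/\rho\ \text{ for all }s\in C\}.
\]
The least weighted mean-squared error of a Gaussian mechanism that meets the budget is $\opt(\cH_n)$. For finite $C$, this is the SDP of~\cite[Section~V]{da} with zero noise floor. Its primal and dual optima are attained and equal~\cite[Theorem~3]{da}.

\begin{corollary}[Noise calibration]\label{cor:noise}
For all $n,k,l$, the following hold.
\begin{enumerate}
\item[(a)] $\lambda^2\opt(\Delta K)/64\le\opt(\cH_n)\le\lambda^2\opt(\Delta K)$.
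\item[(b)] Let $V$ be the list of Corollary~\ref{cor:list}, and let $\Sigma_V$ solve its SDP. Then $(1-\gamma)^{-2}\Sigma_V$ meets the budget for every adjacent pair, and
\[
 \opt(V)\le\opt(\cH_n)\le(1-\gamma)^{-2}\opt(V).
\]
Thus a dual solution for $V$ certifies that this covariance is optimal up to the factor $(1-\gamma)^{-2}$.
\end{enumerate}
\end{corollary}
\begin{proof}
The constraints say that $\sup_{s\in C}\ip\theta s^2\le\rho\,\theta^\T\Sigma\theta$ for all $\theta$. So they depend only on the closed symmetric convex hull of $C$, and they tighten as that hull grows. Scaling $C$ by $t>0$ scales the feasible set by $t^2$. Now apply Theorem~\ref{thm:closed} and Corollary~\ref{cor:list}.
\end{proof}

For replacement at public size $N$, the triangle-inequality calibration of~\cite{da} uses twice the two-record hull. That body contains $\Delta K$, since one of $w(x)/(w(x)+w(y))$ and $w(y)/(w(x)+w(y))$ is at least $\frac12$. By part (a), its error exceeds the optimum by a factor of at least $(1+(N-1)/\kappa)^2$.

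Part (a) also shows when more data does not help. Here $\kappa=\exp\{(\max_K\|g-x\|^2-\min_K\|g-x\|^2)/(2\sigma^2)\}$, which can be very large at small $\sigma$. As long as $n\le\kappa$, every admissible covariance has error at least $\opt(\Delta K)/256$.

\section{Conclusion}

The two-record theorem is the first case of an exact reduction that holds at every dataset size and for replacement and group adjacency. For larger datasets, no bounded number of distinct records is exact, but $r$ of them give relative error $4^{-r+O(\log r)}$, and this rate is optimal for single-record edits. The resulting covariance programs have size independent of the dataset and retain their dual certificates. As in~\cite{da}, optimality of the noise refers to a single query and to Gaussian noise with a data-independent covariance. The polynomial factor in~\eqref{eq:main} remains undetermined.

\end{document}
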